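# The Fourth-Root Law: A Sharp Limit on the Stability–Speed Tradeoff of Rotated Optimizers

Claude

*Autonomous unpublished manuscript*

> **Abstract.** Adaptively Rotated Optimization (ARO) judges a rotation by two moments of the alignment between the update and the true gradient. The mean measures speed and the variance measures instability. Its authors prove that the eigen-rotation locally minimizes both for sign descent, and ask whether other rotations balance them better. We determine how much better in their one-step model, which assumes Gaussian noise, vanishing signal-to-noise ratio, a shared eigenbasis and ratio co-monotone spectra. For matrices with $m$ rows, allow $v$ times the variance of the eigen-rotation, where $2\le v=o(m)$. **The largest speed gain of sign descent, over all such spectra and all rotations, is $(1+o(1))\,(\pi(v-1)m/32)^{1/4}$.** For $v\le m$, a ceiling of order $(vm)^{1/4}$ holds for every RMS-normalized update that commutes with signed column permutations, including ARO-Sinkhorn and Muon. For each individual spectrum, we show that block rotations are optimal among rotations up to constant factors. When signal and noise follow the same summable power law, it suffices to keep a few leading eigenvectors and mix all the others.

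## 1 Introduction

Several matrix optimizers apply a simple base rule $f$ in a rotated coordinate system, giving the update $Rf(R^\top\widetilde G)$. SOAP [2] and SPlus [3] build $R$ from eigenvectors of gradient statistics, and idealized Muon [4] can be written in the same way. Gong et al. [1] proposed treating $R$ as a design variable. Their method, ARO, outperforms eigen-rotations in language model pretraining.

To explain this, they study the *alignment score* $S_A$, the inner product of the update with the true gradient. For sign descent at low signal-to-noise ratio (SNR), the eigen-rotation locally minimizes both $\operatorname{Var}(S_A)$ and $\mathbb E[S_A]$ [1, Theorems C.2 and C.3]. They interpret ARO as trading a little stability for speed, and leave open whether other rotations trade better [1, Section 7.5]. Local minimality does not say how much can be gained, which leads to our question:

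> *How much speed can any rotation buy with a given amount of variance?*

### 1.1 Key insight: quiet directions are a resource

Suppose one direction carries the gradient and $b-1$ others are nearly silent. Rotate so that the active direction is spread evenly over all $b$ coordinates. After taking signs and rotating back, the step along that direction has length $\sqrt b$ instead of $1$. Its contribution to the mean grows by a factor $\sqrt b$, and its contribution to the variance by a factor $b$.

A rotation can apply this amplification selectively. Let signal and noise both have one eigenvalue $1$, then $k$ eigenvalues $k^{-2}$, and negligible eigenvalues elsewhere. Under the eigen-rotation, the $k$ weak directions supply half of the mean but only about $1/k$ of the variance. Take $k\approx\sqrt m$ and give each weak direction $m/k$ coordinates. The variance doubles, while the mean grows by about $m^{1/4}/2$.

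This example raises three questions.

> **Q1:** Can another rotation policy, or another base optimizer, beat the exponent $1/4$?
>
> **Q2:** What is the exact exchange rate between variance and speed?
>
> **Q3:** Which rotation should be used for a given spectrum?

### 1.2 Contributions

All results concern one step in the model of Section 2.

- **A ceiling beyond fixed rotations (Theorem 3.1).** For $v\le m$, the speed gain is $O((vm)^{1/4})$ for every normalized rule that commutes with signed column permutations. This covers non-entrywise base optimizers and rotations computed from the noisy gradient, which the two theorems of [1] do not treat.
- **The exact frontier (Theorem 4.1).** For $v=o(m)$, we find the leading constant for sign descent when $v\ge2$, and for idealized Adam when $v$ stays bounded away from $1$. On some spectra, a rotation makes sign descent $\Omega(m^{1/4})$ times faster and also lowers its variance.
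- **Good rotations for each spectrum (Theorems 5.1 and 5.2).** Block rotations match every rotation up to constants. If signal and noise are proportional, they match every rule covered by the ceiling. For summable power laws we obtain the exact exponents.

Proofs are in the appendix.

## 2 Warmup: Speed and Stability at Low SNR

### 2.1 Setups and assumptions

The true gradient is $\tau G\in\mathbb R^{m\times n}$, and we observe $\widetilde G=\tau G+\Xi$. The low-SNR regime is the limit $\tau\to0$. We adopt the assumptions of [1, Appendix C], allowing ties.

**Assumption 2.1.** The columns of $\Xi$ are independent $\mathcal N(0,\Sigma)$. The matrices $\Sigma$ and $\Lambda=GG^\top$ share an eigenbasis, with eigenvalues $D_i=\sigma_i^2$ and $\lambda_i=r_iD_i$. These are *ratio co-monotone*:
$$\sigma_1\ge\dots\ge\sigma_m>0,\qquad r_1\ge\dots\ge r_m>0.$$

We work in the shared eigenbasis, so the eigen-rotation is $R=I$.

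**Admissible rules.** A possibly randomized update rule $U$ is *admissible* if:

1. $U(X\Pi)$ and $U(X)\Pi$ have the same law for every signed permutation matrix $\Pi$;
2. $\mathbb E\|U(\Xi)\|_F^2\le mn$ and $\mathbb E\|U(\Xi)\|_F^4<\infty$.

The rule may depend on $\Sigma$ and $\Lambda$. Condition 2 corresponds to the RMS matching used for benchmarking in [1].

> **Remark 1 (ARO and Muon are admissible).** Sign, row normalization and Sinkhorn normalization commute with $\Pi$. Fix the previous rotation $R_0$. The matrix $Xf(R_0^\top X)^\top$, from which ARO computes its next rotation, is unchanged by $X\mapsto X\Pi$. These ARO steps are therefore admissible after RMS normalization. So is Muon, with exact or Newton–Schulz orthogonalization.

**Rotated entrywise rules.** Let $\gamma\sim\mathcal N(0,1)$. Fix an odd function $\phi$ with $\mathbb E\phi(\gamma)^2=1$, $\mathbb E\phi(\gamma)^4<\infty$ and
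$$\sqrt\beta:=\mathbb E[\gamma\phi(\gamma)]\in(0,1].$$
For a fixed orthogonal $R$, put $d_j=(R^\top\Sigma R)_{jj}$ and define the admissible rule
$$U_R(X)=R\,\phi\big(\operatorname{Diag}(d)^{-1/2}R^\top X\big),$$
where $\phi$ acts entrywise. The choice $\phi=\operatorname{sign}$ is the rule analyzed in [1] and has $\beta=2/\pi$. The choice $\phi(t)=t$ has $\beta=1$. We call it *idealized Adam*, since it divides by the exact noise level.

### 2.2 The two moments

Write $\ell=\langle G,\Sigma^{-1}\Xi\rangle$ and define
$$M(U)=\mathbb E\big[\langle G,U(\Xi)\rangle\,\ell\big],\qquad V(U)=\mathbb E\langle G,U(\Xi)\rangle^2 .$$

**Lemma 2.2 (Linear response).** For admissible $U$, the score $S_A=\langle\tau G,U(\widetilde G)\rangle$ has mean $\tau^2M(U)+o(\tau^2)$ and variance $\tau^2V(U)+o(\tau^2)$. Moreover, the numbers $x_i=\mathbb E[U(\Xi)_{i1}\Xi_{i1}]/\sigma_i$ satisfy
$$M(U)=\sum_i r_i\sigma_ix_i,\qquad \sum_i\lambda_ix_i^2\le V(U),\qquad\sum_ix_i^2\le m. \tag{1}$$

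Put $\mu=\sum_ir_i\sigma_i$ and $V_0=\sum_i\lambda_i$. The eigen-rotation has $M(U_I)=\sqrt\beta\,\mu$ and $V(U_I)=V_0$. We measure every rule against it through the *speed ratio* and the *variance ratio*
$$s(U)=\frac{M(U)}{\sqrt\beta\,\mu},\qquad v(U)=\frac{V(U)}{V_0}.$$
The function $\phi$ is fixed throughout, and asymptotic constants may depend on it.

## 3 A Ceiling for Every Admissible Rule

**Theorem 3.1 (Fourth-root ceiling).** Under Assumption 2.1:

**(a)** Every admissible rule, with $v=v(U)$, satisfies
$$\sqrt\beta\,s(U)\le\tfrac12(vm)^{1/4}+\sqrt{3v}.$$

**(b)** For every rotation $R$, the number $\delta=v(U_R)/\beta-1$ is nonnegative, and
$$1\le s(U_R)\le1+\tfrac12(\delta m)^{1/4}+\sqrt{3\delta}.$$

The bounds do not depend on the condition number or on $n$. For scale, take sign descent with $m=4096$. Without a variance constraint, a nearly rank-one spectrum allows a speed ratio close to $\sqrt m=64$. If the variance may at most double, part (b) caps the ratio at $8.4$.

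> **Takeaway:** Within the admissible class, no rotation policy or base optimizer improves on the exponent $1/4$.

## 4 The Exact Frontier

Let $F_m(v)$ be the supremum of $s(U_R)$ over all instances with $m$ rows satisfying Assumption 2.1 and all rotations with $v(U_R)\le v$.

**Theorem 4.1 (Fourth-root law).** In parts (a) and (b), let $v=v_m$ satisfy $\liminf v_m>1$ and $v_m=o(m)$.

**(a)** For every $\phi$,
$$F_m(v)^4\ge(1-o(1))\,\frac{(v-1)m}{16\beta}.$$
The examples have $\Lambda=\Sigma$.

**(b)** This bound is asymptotically an equality for idealized Adam, for sign descent when $v\ge2$, and for every $\phi$ when $v\to\infty$. In particular, for sign descent with $2\le v=o(m)$,
$$\boxed{F_m(v)=(1+o(1))\Big(\frac{\pi}{32}(v-1)\,m\Big)^{1/4}.}$$

**(c)** For sign descent and every fixed $v>2/\pi$, we have $F_m(v)=\Theta(m^{1/4})$.

All three statements remain true with distinct eigenvalues and strict ratio co-monotonicity, as required in [1].

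The example of Section 1.1 has the right exponent but misses the constant for sign descent. It copies each weak direction, so the errors introduced by taking signs add coherently. The optimal construction spreads groups of weak directions over tight frames, where those errors largely cancel.

Part (c) includes budgets $v<1$. On suitable spectra, the eigen-rotation is therefore both less stable and polynomially slower than another rotation.

> **Remark 2 (Loss decrease).** Suppose the loss is quadratic and its Hessian acts on each column as a multiple of $\Lambda$. At zero signal, $\mathbb E\langle U_R,\Lambda U_R\rangle=nV(U_R)$. With a tuned step size, the expected one-step decrease is thus proportional to $M^2/V$ at leading order in $\tau$. By Theorems 3.1(b) and 4.1(a), the largest factor $s^2/v$ by which a rotation improves this decrease, over all instances, is $\Theta(\sqrt m)$.

## 5 What Is a Good Rotation for a Given Spectrum?

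Partition the eigenvectors into blocks. Within each block, rotate so that all coordinates have equal noise variance, which is possible by the Schur–Horn theorem [5]. We call the result a *block rotation*.

**Theorem 5.1 (Block rotations suffice).** Under Assumption 2.1, suppose that either

1. $U=U_R$ for some rotation $R$, or
2. $U$ is any admissible rule and $\Lambda$ is proportional to $\Sigma$.

Then for every $\eta\in(0,1/8]$ there is a block rotation $R'$ with
$$v(U_{R'})\le1+\eta\,v(U),\qquad s(U_{R'})\ge\sqrt{\beta\eta/12}\;s(U).$$

For power laws, a single nontrivial block is enough.

**Theorem 5.2 (Power laws).** Fix $a>1$ and $v>1$, and let $\lambda_i=D_i=i^{-a}$. Among admissible rules with $v(U)\le v$, the largest speed ratio has order
$$m^{(a-1)^2/(2a)}\quad(1<a<2),\qquad \frac{m^{1/4}}{\log m}\quad(a=2),\qquad m^{1/(2a)}\quad(a>2).$$
This order is attained by the block rotation that keeps the top $\lceil(m/(v-1))^{1/a}\rceil$ eigenvectors and places all the others in one block.

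Thus the spectrum $i^{-2}$ is extremal up to a logarithm. At practical widths, the gain from this rotation is moderate. For $m=4096$ and $a=2$, keeping $64$ eigenvectors gives $s\approx1.4$ with $v<1.6$.

> **Takeaway:** On these spectra, only the leading eigenvectors are needed for stability. Resolving the rest costs a polynomial factor in speed.

## 6 Related Works

**Rotated optimization.** The model, the two criteria and the question come from Gong et al. [1], the closest prior work. They also derive the sign case of formula (3) below. We know of no earlier determination of the attainable speed as a function of variance and dimension.

**Basis dependence.** The dependence of adaptive methods on their basis is studied in [6–9], and convergence rates for rotation-based optimizers are given in [10]. High-dimensional analyses of sign descent identify its implicit preconditioning and its reshaping of noise [11], and compare it with Muon [12]. These works study specified algorithms or bases, whereas we optimize over all rotations. Treating a leading eigenspace separately also appears in memory-efficient optimizers [13, 14].

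**Tools.** Separating a nonlinear function of Gaussian noise into a linear part and an uncorrelated remainder goes back to Bussgang [15]. Using redundant frames to reduce quantization error is classical [16]. Fourth-power interpolation inequalities go back to Carlson [17], and the upper bound in Theorem 5.2 uses Hardy's weighted Cauchy–Schwarz argument for Carlson's inequality.

## 7 Conclusion and Future Directions

In the model of [1], the best attainable speed gain grows as the fourth root of the dimension. Fixed rotations of sign descent attain this order, and no admissible optimizer exceeds it at the same variance.

These are one-step, low-SNR statements, and they do not bound end-to-end training speedups. Like the eigen-rotation baseline, our constructions use the true eigenbasis. Three questions remain open here:

- What is the leading constant for sign descent when $2/\pi<v<2$?
- What is the frontier at finite SNR?
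- How close does ARO's own rotation policy come to the frontier?

# Appendix

## A Moment Formulas

### A.1 Proof of Lemma 2.2

Write $U=U(\Xi)$. By admissibility, $(\Xi\Pi,U\Pi)$ has the same law as $(\Xi,U)$. Taking $\Pi=-I$ gives $\mathbb EU=0$.

The likelihood ratio of $\widetilde G$ with respect to $\Xi$ is $\exp(\tau\ell-\tau^2\mathbb E\ell^2/2)$, which equals $1+\tau\ell+o(\tau)$ in $L^2$. Both $\langle G,U\rangle$ and its square lie in $L^2$, so the two expansions follow.

Use a single subscript for columns. Flipping the sign of column $j$ shows that $\mathbb E[U_j\Xi_l^\top]=0$ for $l\ne j$. Permuting columns shows that $A=\mathbb E[U_j\Xi_j^\top]$ does not depend on $j$. Since $A_{ii}=\sigma_ix_i$,
$$M=\operatorname{Tr}(A\Sigma^{-1}\Lambda)=\sum_ir_i\sigma_ix_i.$$
The variables $\Xi_{ij}/\sigma_i$ are orthonormal, so Bessel's inequality gives
$$V\ge\sum_{i,j}\frac{(G_j^\top A)_i^2}{D_i}=\sum_{i,l}\frac{\lambda_lA_{li}^2}{D_i}\ge\sum_i\lambda_ix_i^2.$$
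Finally, $x_i^2\le\mathbb EU_{ij}^2$ for every $j$. Summing over $i$ and $j$ gives $\sum_ix_i^2\le m$. ∎

### A.2 Rotated entrywise rules

For $U=U_R$, Gaussian regression gives $A=\sqrt\beta\,R\operatorname{Diag}(d)^{-1/2}R^\top\Sigma$. Define
$$g_i=\sum_jR_{ij}^2d_j^{-1/2},\qquad w_i=\sigma_ig_i,\qquad K_i=\mathbb EU_{i1}^2.$$
The columns of $U$ are independent, identically distributed and centered. Hence
$$x_i=\sqrt\beta\,w_i,\qquad V=\sum_i\lambda_iK_i,\qquad K_i\ge\beta w_i^2,\qquad\sum_iw_i^2\le m. \tag{2}$$
The last inequality follows by summing Jensen's inequality $w_i^2\le D_i\sum_jR_{ij}^2/d_j$ and using $\sum_iD_iR_{ij}^2=d_j$.

We also need the moments in rotated coordinates. Put $\Lambda'=R^\top\Lambda R$, and let $\rho_{jl}$ be the correlations of $\Sigma'=R^\top\Sigma R$. Then
$$M=\sqrt\beta\sum_j\frac{\Lambda'_{jj}}{\sqrt{d_j}},\qquad V=\sum_{j,l}\Lambda'_{jl}\,\kappa(\rho_{jl}), \tag{3}$$
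where $\kappa(\rho)=\mathbb E[\phi(\gamma)\phi(\gamma')]$ for standard normals with correlation $\rho$.

The Hermite expansion gives $\kappa(\rho)=\sum_{k\text{ odd}}c_k^2\rho^k$, with $c_1^2=\beta$ and $\sum_k c_k^2=1$. Thus $\kappa$ is continuous and
$$\rho\,\kappa(\rho)\le\beta\rho^2+\rho^4. \tag{4}$$
For the sign function, $\kappa(\rho)=\frac2\pi\arcsin\rho$ by the arcsine law.

## B Proofs of the Main Results

### B.1 Proof of Theorem 3.1

We bound a few leading directions using the variance budget alone. For the remaining directions, we interpolate between the variance budget and the norm budget.

**Lemma B.1.** Let $y_i\ge0$ satisfy $\sum_iy_i^2\le m$ and $\sum_i\lambda_iy_i^2\le\delta V_0$. For $1\le h<m$, put $B=\sum_{i>h}r_i\sigma_i$. Then
$$\frac1\mu\sum_ir_i\sigma_iy_i\le\sqrt{h\delta}+\Big(\frac{m\,r_{h+1}B^2}{\mu^4}\sum_{i>h}\lambda_iy_i^2\Big)^{1/4}. \tag{5}$$
Moreover, the left side is at most $\sqrt{3\delta}+\frac12(\delta m)^{1/4}$.

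*Proof.* Since $r_1V_0\le r_1\sigma_1\mu\le\mu^2$, Cauchy–Schwarz gives
$$\sum_{i\le h}r_i\sigma_iy_i\le\sqrt{hr_1\,\delta V_0}\le\mu\sqrt{h\delta}.$$
For $i>h$, write
$$r_i\sigma_iy_i=(r_i\sigma_i)^{1/2}(r_i\lambda_iy_i^2)^{1/4}(y_i^2)^{1/4}.$$
Hölder's inequality and $r_i\le r_{h+1}$ give (5).

If $m\le3$, the Cauchy–Schwarz estimate alone proves the last claim. Otherwise take $h=3$, and set
$$p_i=r_i\sigma_i/\mu,\qquad T=B/\mu,\qquad H=1-T.$$
For $i\le3$ we have $r_4\lambda_i\le(r_i\sigma_i)^2$. For $i\ge4$ we have $r_4\lambda_i\le(r_3\sigma_3)(r_i\sigma_i)$. Therefore
$$r_4V_0/\mu^2\le p_1^2+p_2^2+p_3^2+p_3T.$$
The right side is convex on the triangle $\{p_1\ge p_2\ge p_3\ge0,\ p_1+p_2+p_3=H\}$. Its values at the vertices are $H^2$, $H^2/2$ and $H/3$. Consequently,
$$\frac{r_4B^2V_0}{\mu^4}\le T^2\max\Big\{H^2,\frac H3\Big\}\le\max\Big\{\frac1{16},\frac4{81}\Big\}=\frac1{16}.$$
Substituting into (5) finishes the proof. ∎

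**Part (a).** By (1), the lemma applies with $y_i=\max(x_i,0)$ and $\delta=v(U)$.

**Part (b).** We first show that, for every $k$,
$$\sum_{i\le k}\sigma_i(w_i-1)\ge0. \tag{6}$$
Fix $j$, and put $q=\sum_{i\le k}R_{ij}^2$ and $c=\sum_{i\le k}R_{ij}^2D_i$. A weighted average of the top $k$ eigenvalues is at least the full weighted average, so $c\ge qd_j$. By Cauchy–Schwarz,
$$\sum_{i\le k}R_{ij}^2\sigma_i\le\sqrt{qc}\le c/\sqrt{d_j}.$$
Summing over $j$ gives (6).

Now sum (6) by parts against the nonincreasing positive sequences $r_i$ and $r_i\sigma_i$. The first gives $s(U_R)\ge1$. The second gives $\sum_i\lambda_i(w_i-1)\ge0$, so by (2),
$$V/\beta\ge\sum_i\lambda_iw_i^2\ge V_0+\sum_i\lambda_i(w_i-1)^2.$$
Thus $\delta\ge0$, and Lemma B.1 applies to $y_i=\max(w_i-1,0)$. Since $s(U_R)-1\le\mu^{-1}\sum_ir_i\sigma_iy_i$, the claim follows. ∎

### B.2 Proof of Theorem 4.1

We specify examples through the rotated matrices $\Sigma'$ and $\Lambda'$. A common eigenbasis then supplies $R$.

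Our examples are singular but satisfy their variance budgets strictly. To make them nonsingular, add $\zeta I$ to both matrices. As $\zeta\to0$, formula (3) converges to the values computed below, with zero coordinates contributing nothing. Multiplying $D_i$ and $r_i$ by $(1-\zeta')^i$ then makes both orderings strict. By continuity, this changes the moments arbitrarily little for small $\zeta'$.

**Part (a): amplification by tight frames.** Fix an integer $q\ge1$. Let $k$ be the least multiple of $q$ with
$$k^2\ge(\beta+3/q)\,m/(v-1).$$
Let $N$ be the largest multiple of $2^qk/q$ that is at most $m-1$. The hypotheses give $k\to\infty$ and $k=o(m)$, so $N\sim m$.

Split $\mathbb R^k$ into $k/q$ orthogonal copies of $\mathbb R^q$. In each copy take all vectors of $\{\pm q^{-1/2}\}^q$. Repeat them equally often to obtain $N$ unit vectors in total, and let $C$ be their Gram matrix.

These vectors form a tight frame, so $C$ has $k$ nonzero eigenvalues, all equal to $N/k$. An average of $q$ independent signs has second moment $1/q$ and fourth moment at most $3/q^2$. Hence
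$$\sum_{j,l}C_{jl}^2=\frac{N^2}k,\qquad\sum_{j,l}C_{jl}^4\le\frac{3N^2}{qk}.$$

Take
$$\Lambda'=\Sigma'=(1)\oplus\frac{C}{kN}\oplus0.$$
The nonzero eigenvalues are $1$ and $k$ copies of $k^{-2}$, so $\mu=2$ and $V_0=1+1/k$. By (3) and (4),
$$M=\sqrt\beta\,\big(1+\sqrt{N/k}\big),\qquad V\le1+(\beta+3/q)\frac N{k^2}\le v<vV_0.$$
It follows that
$$F_m(v)^4\ge\frac{N^2}{16k^2}=(1-o(1))\frac{(v-1)m}{16(\beta+3/q)}.$$
Since $q$ is arbitrary, part (a) follows.

**Part (b): matching upper bounds.** For $\beta=1$, and for $v\to\infty$, Theorem 3.1(b) already matches part (a).

It remains to treat sign descent with $v\ge2$. The additional ingredient is that a dominant direction must keep almost all of its variance. Rescale so that $\sigma_1=r_1=1$, which changes neither ratio.

*Step 1: $K_1\ge1-\sigma_2$.* Let $\xi=\Xi_{11}$ and $z=R^\top\Xi_1$. Then $z_j$ equals $R_{1j}\xi$ plus an independent Gaussian with standard deviation at most $\sigma_2(1-R_{1j}^2)^{1/2}$. By Cauchy–Schwarz and the arcsine law,
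$$\sqrt{K_1}\ge\mathbb E[U_{11}\operatorname{sign}\xi]\ge\sum_j|R_{1j}|\,\frac2\pi\arctan\frac{|R_{1j}|}{\sigma_2(1-R_{1j}^2)^{1/2}},$$
with $\arctan\infty=\pi/2$.

For $0<\theta<\pi/2$ we have $\theta\cot\theta\ge\cos\theta\ge1-2\theta/\pi$. With $t=\tan\theta$, this gives $\frac2\pi\arctan t\ge t/(t+\pi/2)$. Setting $c=\pi\sigma_2/2$, we obtain
$$\sqrt{K_1}\ge\sum_j\frac{R_{1j}^2}{|R_{1j}|+c(1-R_{1j}^2)^{1/2}}\ge\frac1{\sqrt{1+c^2}}.$$
Thus $1-K_1\le c^2/(1+c^2)\le c/2\le\sigma_2$.

*Step 2: the budget left for weak directions.* Let $2\le h<m$, and put
$$A=\sum_{i=2}^hr_i\sigma_i,\qquad B=\sum_{i>h}r_i\sigma_i,\qquad \bar A=\min(A,1).$$
Then $\mu=1+A+B$. The orderings in Assumption 2.1 give
$$V_0\le1+\sigma_2A+\sigma_{h+1}B,\qquad r_{h+1}\sigma_2\le\bar A,\qquad r_{h+1}\sigma_{h+1}\le\mu/h.$$
Combining these with (2), Step 1 and $r_{h+1}\le1$,
$$\begin{aligned}
\beta\,r_{h+1}\sum_{i>h}\lambda_iw_i^2&\le r_{h+1}(vV_0-K_1)\\
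&\le(v-1)+\bar A+v\bar AA+v\mu^2/h\\
&\le(v-1)(1+A)^2+v\mu^2/h.
\end{aligned}$$
The last line uses $\bar A+v\bar AA\le2A+(v-1)A^2$ and $v\ge2$.

*Step 3: conclusion.* Apply (5) with $y=w$ and $\delta=v/\beta$. Since $B(1+A)\le\mu^2/4$ and $B\le\mu$,
$$s(U_R)\le\sqrt{\frac{hv}\beta}+\Big[\frac m\beta\Big(\frac{v-1}{16}+\frac vh\Big)\Big]^{1/4}.$$
Choose $h=\lceil(m/v)^{1/4}\rceil$. Then $v/h=o(v-1)$ and $\sqrt{hv}=o((vm)^{1/4})$, which proves the matching bound.

**Part (c): higher speed with lower variance.** The upper bound is Theorem 3.1. For the lower bound, we attach a block of fixed size in which the errors from taking signs cancel along the top eigenvector.

*Step 1: the block.* Choose $\alpha>0$ with $\frac2\pi(1+2\alpha)^2<v$. Let $\omega\sim\mathcal N(0,I_p-\mathbf 1\mathbf 1^\top/p)$ and $\xi\sim\mathcal N(0,1)$ be independent, and set
$$z=\omega+\frac{(1+\alpha)\xi}{\sqrt p}\mathbf 1,\qquad z'=\omega-\frac{\alpha\xi}{\sqrt p}\mathbf 1.$$
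Put $\theta=(1+\alpha)/(\alpha b)$, where the integer $b$ is large enough that $b\theta^2\le\alpha$. Let $\Sigma_1$ be the covariance of $(z,\theta z',\dots,\theta z')$, which contains $b$ copies of $\theta z'$.

This vector equals $u\xi+(\omega,\theta\omega,\dots,\theta\omega)$, where
$$u=p^{-1/2}\big((1+\alpha)\mathbf 1,-\theta\alpha\mathbf 1,\dots,-\theta\alpha\mathbf 1\big).$$
The second summand is orthogonal to $u$, and its covariance has operator norm at most $1+b\theta^2<\|u\|^2$. Hence $u$ is the top eigenvector of $\Sigma_1$.

*Step 2: its variance.* Put $Y_j=\operatorname{sign}z_j-\operatorname{sign}z'_j$. Since $b\theta\alpha=1+\alpha\le\|u\|$,
$$K_1\le\frac1p\,\mathbb E\Big(\sum_jY_j\Big)^2=\mathbb EY_1^2+(p-1)\,\mathbb EY_1Y_2.$$
As $p\to\infty$, the variances of $z_j$ and $z'_j$ tend to $1$, as does their correlation. Thus $\mathbb EY_1^2\to0$. The pairs $(z_1,z_2)$, $(z_1',z_2')$ and $(z_1,z_2')$ have covariances
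$$\frac{(1+\alpha)^2-1}p,\qquad\frac{\alpha^2-1}p,\qquad\frac{-\alpha(1+\alpha)-1}p.$$
The arcsine law gives $p\,\mathbb EY_1Y_2\to\frac2\pi(1+2\alpha)^2$. We may therefore fix $p$ with $K_1<v$.

*Step 3: the direct sum.* In the remaining coordinates, let $\Sigma_2$ be the example of part (a) with budget $2$ and $q=1$. Its eigenvalues are at most $1<\|u\|^2$. Extend $u$ by zeros and take
$$\Sigma'=\Sigma_1\oplus\Sigma_2,\qquad\Lambda'=\Sigma'+L\,uu^\top/\|u\|^2.$$
Here $r_1>1$ and all other ratios equal $1$, so the spectra are ratio co-monotone.

We have $V_0\ge L$ and $V\le LK_1+C_0$, where $C_0$ depends on neither $L$ nor $m$. A sufficiently large fixed $L$ therefore gives $V<vV_0$. Meanwhile $\mu=O(1)$, and the second block alone contributes $\Omega(m^{1/4})$ to the nonnegative sum for $M$ in (3). ∎

### B.3 Proof of Theorem 5.1

We select the directions that $U$ amplifies, show that enough quiet directions are available, and give each selected direction its own block.

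First consider a block $\mathcal B$ of any block rotation, with average noise variance $\bar D$. We have $g_i=\bar D^{-1/2}$ on $\mathcal B$ and $\sum_{i\in\mathcal B}K_i=|\mathcal B|$. By (1) and (2), the block contributes
$$\sqrt{\beta/\bar D}\,\sum_{i\in\mathcal B}\lambda_i\ \text{ to }M,\qquad\text{at most }\ |\mathcal B|\max_{i\in\mathcal B}\lambda_i\ \text{ to }V. \tag{7}$$

Let $x_i$ be the responses of $U$ from Lemma 2.2. On the set $I_0=\{i:x_i\ge\sqrt{2/\eta}\}$, define
$$b_i=\lfloor\eta x_i^2\rfloor\ge2,\qquad t_i=D_i/b_i.$$
Let $N(t)=\#\{l:D_l\le t\}$.

*Step 1: selecting directions.* We find $I\subseteq I_0$ such that
$$\sum_{i\in I:\,t_i\le t}b_i\le N(t)\quad\text{for all }t>0,\qquad\sum_{i\in I_0\setminus I}r_i\sigma_ix_i\le2\sqrt\eta\,\mu. \tag{8}$$

In case 1, take $I=I_0$. Fix $t$ and let $J=\{j:d_j\le t/2\}$. Markov's inequality gives $\sum_{l:D_l\le t}R_{lj}^2\ge1/2$ for every $j\in J$. Hence $|J|\le2N(t)$.

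If $i\in I$ and $t_i\le t$, then $D_i\le t\eta D_ig_i^2$, so $g_i\ge\sqrt{8/t}$. The indices outside $J$ contribute at most $\sqrt{2/t}\le g_i/2$ to $g_i$. By Cauchy–Schwarz, $g_i^2\le4\sum_{j\in J}R_{ij}^2/d_j$. Therefore
$$\sum_{i\in I:\,t_i\le t}b_i\le4\eta\sum_{j\in J}\sum_i\frac{D_iR_{ij}^2}{d_j}=4\eta|J|\le N(t).$$

In case 2, all $r_i$ equal some $r$. Put $t_0=D_{\lceil m/2\rceil}$ and $I=\{i\in I_0:t_i\ge t_0\}$. For $t<t_0$, the first sum in (8) is empty. For $t\ge t_0$, it is at most $\eta m\le m/2\le N(t)$. On $I_0\setminus I$ we have $\sigma_i\le\sqrt{\eta t_0}\,x_i$. By (1) and $\mu\ge rm\sqrt{t_0}/2$, the second sum is at most $rm\sqrt{\eta t_0}\le2\sqrt\eta\,\mu$.

*Step 2: forming blocks.* Process $I$ in order of increasing $t_i$. Give each $i$ a block containing $i$ and $b_i-1$ unused indices $l\notin I$ with $D_l\le t_i$.

Such indices are available. Any $l\in I$ with $D_l\le t_i$ has $t_l<t_i$, so it already belongs to an earlier block. By (8), the earlier blocks occupy at most $N(t_i)-b_i$ indices in total. Leave all unused indices as singletons, and call the resulting block rotation $R'$.

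*Step 3: comparing moments.* In the block of $i$, the largest signal eigenvalue is $\lambda_i$, and $\bar D\le2t_i$. By (7) and (1),
$$V(U_{R'})\le V_0+\sum_{i\in I}\lambda_ib_i\le V_0+\eta V(U).$$
Since $b_i\ge\frac23\eta x_i^2$, equation (7) also gives
$$M(U_{R'})\ge\sqrt{\beta\eta/3}\,\sum_{i\in I}r_i\sigma_ix_i.$$
Indices outside $I_0$ contribute at most $\sqrt{2/\eta}\,\mu$ to $M(U)$. Theorem 3.1(b) gives $\mu\le M(U_{R'})/\sqrt\beta$. Together with (8), these bounds yield
$$M(U)\le\frac{\sqrt3+\sqrt2+2\eta}{\sqrt{\beta\eta}}\,M(U_{R'})\le\sqrt{\frac{12}{\beta\eta}}\,M(U_{R'}).\qquad∎$$

### B.4 Proof of Theorem 5.2

Since $a>1$, we have $1\le V_0=O(1)$. For an admissible rule within the budget, (1) and Cauchy–Schwarz give
$$M^2\le\Big(\sum_i(D_i+\tfrac1m)x_i^2\Big)\sum_i\frac{D_i}{D_i+1/m}\le(vV_0+1)\int_0^\infty\frac{dt}{1+t^a/m}=O(m^{1/a}).$$

For the stated rotation, put $k=\lceil(m/(v-1))^{1/a}\rceil$, which is $o(m)$. By (7),
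$$V\le V_0+mk^{-a}\le vV_0,\qquad M^2\ge\beta(m-k)\sum_{k<i\le m}i^{-a}=\Omega(mk^{1-a})=\Omega(m^{1/a}).$$

The optimal speed ratio is therefore $\Theta(m^{1/(2a)}/\mu)$. Finally, $\mu=\sum_{i\le m}i^{-a/2}$ has order $m^{1-a/2}$ for $a<2$, order $\log m$ for $a=2$, and order $1$ for $a>2$. ∎
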